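# A short proof of Alberink's Berry-Esseen bound for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Alberink's Berry-Esseen bound, with its constant 17, for non-degenerate U-statistics of order 2 whose observations are independent but may have different distributions. The only outside result used is the classical Berry-Esseen inequality for sums, with constant 0.8. The quadratic part is handled by dividing the sample into three blocks and conditioning, a device that Liu, Liu, Shao, Shi and Xu have used for degenerate i.i.d. statistics. The same argument allows the standard deviation of the quadratic part to be replaced by its first absolute moment.

*Key words and phrases:* U-statistics, Berry-Esseen bound, non-i.i.d. observations, Hoeffding decomposition, concentration function.

*A.M.S. classification:* 62E20, 60F05.

## 1 Introduction and result

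Consider independent observations $X_1,\dots,X_n$, $n\ge2$, in a measurable space. Their distributions may differ. We are concerned with the normal approximation of

$$T=\sum_{1\le i<j\le n} g_{ij}(X_i,X_j),$$

where each kernel $g_{ij}$ is real-valued and measurable, with $\mathbb E|g_{ij}(X_i,X_j)|<\infty$. In terms of

$$T_j:=\mathbb E(T\mid X_j)-\mathbb ET,\qquad T_{ij}:=\mathbb E(T\mid X_i,X_j)-T_i-T_j-\mathbb ET,$$

the Hoeffding decomposition of $T$ is

$$T=\mathbb ET+L+U,\qquad L:=\sum_{j=1}^n T_j,\qquad U:=\sum_{i<j}T_{ij}.$$

The $T_j$ are independent and centred, and $\mathbb E(T_{ij}\mid X_i)=\mathbb E(T_{ij}\mid X_j)=0$. By independence it follows that, for any set $B$ of indices,

$$\mathbb E(T_{ij}\mid X_l,\ l\in B)=\begin{cases}T_{ij}&\text{if } i,j\in B,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

In particular the $T_{ij}$ are orthogonal whenever they are square integrable. Write

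$$s_j^2:=\mathbb ET_j^2,\qquad s^2:=\sum_j s_j^2,\qquad \beta_j:=\mathbb E|T_j|^3,\qquad \beta:=\sum_j\beta_j,$$

$$\Delta^2:=\operatorname{var}(U)=\sum_{i<j}\mathbb ET_{ij}^2,\qquad D_n:=\sup_x|\mathbb P(T\le x)-\Phi(x)|,$$

with $\Phi$ the standard normal distribution function. We prove the following form of Theorem 1 of Alberink (2000).

**Theorem 1.** *If $\mathbb ET=0$ and $s^2=1$, then*

$$D_n\;\le\;17\,\beta+11\,\Delta\;\le\;17\,(\beta+\Delta).$$

The last expression is Alberink's bound. By passing to $(T-\mathbb ET)/s$ one covers every $T$ with $0<s^2<\infty$.

Earlier bounds are due to Van Zwet (1984), for symmetric statistics of an i.i.d. sample, and to Friedrich (1989), who allows different distributions but uses maxima of moments. Alberink's proof works with characteristic functions. It combines the smoothing lemma with Taylor expansions on two ranges of frequencies and with two Bernoulli randomizations of the sample.

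The simplest earlier proof known to us is that of Chen, Shao (2007). They point out that their Theorem 2.1 recovers Alberink's result; together with the Cauchy-Schwarz inequality it gives $D_n\le6.1\beta+(1+\sqrt2)\Delta$. They quote the classical Berry-Esseen inequality for $L$, and then prove a concentration inequality for $L$ on an interval whose length depends on the whole sample. This takes a Stein-type identity with a random test function, a lower bound and a variance estimate for the resulting random kernel, and a leave-one-out comparison of the remainder.

We also quote the classical inequality, but need none of these further steps. If the indices are divided into three blocks, then every pair $\{i,j\}$ misses a block. So $U$ is a sum of three pieces, each independent of a whole block, and after conditioning only intervals of fixed length occur. The theorem of Chen and Shao remains more general and has smaller constants; what we gain is simplicity.

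The splitting itself is not new. Liu, Liu, Shao, Shi, Xu (2026, Section 3.1) use $m+1$ blocks of nearly equal size, followed by the same union bound, conditioning and Cauchy-Schwarz step as below. Their purpose is to remove the higher-order terms from a degenerate i.i.d. U-statistic of order $m$ with a weighted chi-square limit, and they estimate the conditional probabilities by characteristic functions. Our contribution is to observe that, if the blocks are balanced by variance, the device reduces Alberink's theorem to the case of sums, with no further analysis and with the constant intact.

The classical inequality concerns only sums of independent variables and says nothing about the effect of $U$, which is the real issue in Theorem 1. For an arbitrary remainder of variance $\Delta^2$, no power of $\Delta$ better than $\Delta^{2/3}$ is possible, even when $L$ is exactly normal (Bentkus, Jing, Zhou (2009), Example 1).

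## 2 Proof of the Theorem

As $D_n\le1$, only the case $\beta\le1/17$ and $\Delta<\infty$ needs a proof.

We use the classical Berry-Esseen inequality in the following form. If $Y_1,\dots,Y_m$ are independent and centred, and their sum $S$ has variance $\sigma^2\in(0,\infty)$, then

$$\sup_x|\mathbb P(S\le x)-\Phi(x/\sigma)|\;\le\;0.8\,\sigma^{-3}\sum_{j=1}^m\mathbb E|Y_j|^3.\tag{2}$$

Van Beek (1972) proves this with the constant 0.7975. The value 0.8 serves only to reach the number 17: any absolute constant in (2) gives the theorem with some absolute constant.

Let $A_1,A_2,A_3$ be a partition of $\{1,\dots,n\}$, to be chosen in Section 2.1. Assign each pair $i<j$ to the first block that contains neither $i$ nor $j$, and let $U_k$ be the sum of the $T_{ij}$ over the pairs assigned to $A_k$. Then

$$U=U_1+U_2+U_3,\qquad\text{and $U_k$ is a function of }(X_j)_{j\notin A_k}.\tag{3}$$

Fix $x\in\mathbb R$. If exactly one of the events $\{T\le x\}$ and $\{L\le x\}$ occurs, then $x$ lies between $L$ and $T=L+U$, so that $|L-x|\le|U|\le3\max_k|U_k|$. Applying (2) to $L$, we therefore get

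$$|\mathbb P(T\le x)-\Phi(x)|\;\le\;0.8\,\beta+\varepsilon_1+\varepsilon_2+\varepsilon_3,\qquad \varepsilon_k:=\mathbb P\big(|L-x|\le3|U_k|\big).\tag{4}$$

It remains to choose the blocks and to estimate the $\varepsilon_k$.

### 2.1 Choice of the blocks

Put $L_k:=\sum_{j\in A_k}T_j$ and $b_k:=\sum_{j\in A_k}\beta_j$, so that $b_1+b_2+b_3=\beta$.

**Lemma 2.** *If $s^2=1$ and $\beta\le1/17$, the partition can be chosen so that, for $k=1,2,3$ and every closed interval $I$ of length $|I|$,*

$$\mathbb P(L_k\in I)\;\le\;|I|+16\,b_k.$$

*Proof of Lemma 2.* Give the index $j$ the weight $s_j^2\le\beta_j^{2/3}\le17^{-2/3}<1/6$. Starting from three empty blocks, add the indices one at a time, always to a block of least total weight (the greedy rule of Graham (1966)). At no stage do two blocks differ in weight by more than $1/6$. The final weights $\sigma_k^2=\operatorname{var}(L_k)$ add up to 1, so $1\le3\sigma_k^2+2/6$, that is, $\sigma_k^2\ge2/9$ for each $k$.

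Since $\Phi$ is continuous, (2) also holds with $\mathbb P(S<x)$ in place of $\mathbb P(S\le x)$. Using it at both endpoints of $I$ gives

$$\mathbb P(L_k\in I)\;\le\;\frac{|I|}{\sqrt{2\pi}\,\sigma_k}+\frac{1.6\,b_k}{\sigma_k^3}.$$

Here $2\pi\sigma_k^2\ge4\pi/9>1$ and $\sigma_k^{-3}\le(9/2)^{3/2}<10$. $\square$

### 2.2 Estimation of the $\varepsilon_k$

Condition on $(X_j)_{j\notin A_k}$. This fixes $L-L_k$ and, by (3), also $U_k$, while the distribution of $L_k$ is unchanged. The event defining $\varepsilon_k$ then says that $L_k$ lies in a fixed closed interval of length $6|U_k|$. Applying Lemma 2 and taking expectations,

$$\varepsilon_k\;\le\;6\,\mathbb E|U_k|+16\,b_k.\tag{5}$$

By orthogonality of the $T_{ij}$ we have $\sum_k\mathbb EU_k^2=\Delta^2$, and hence $\sum_k\mathbb E|U_k|\le\sqrt3\,\Delta$ by the Cauchy-Schwarz inequality. Now (4) and (5) give

$$D_n\;\le\;16.8\,\beta+6\sqrt3\,\Delta\;\le\;17\,\beta+11\,\Delta,$$

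and Theorem 1 is proved. $\square$

## 3 Application: kernels of infinite variance

The second moment of $U$ entered only in the last step above. A small change in the argument removes it, and yields a bound that can be used when $\Delta=\infty$.

**Corollary 3.** *If $\mathbb ET=0$ and $s^2=1$, then, whether or not $\Delta$ is finite,*

$$D_n\;\le\;17\,\beta+11\,\mathbb E|U|.$$

*Proof of Corollary 3.* Assume again that $\beta\le1/17$, and take the blocks of Lemma 2. Let $U_k^+$ and $U_k^-$ be the positive and negative parts of $U_k$. If $T\le x<L$, then $0<L-x\le3\max_kU_k^-$. If $L\le x<T$, then $0\le x-L\le3\max_kU_k^+$. Thus

$$-\sum_k\mathbb P(x-3U_k^+\le L\le x)\;\le\;\mathbb P(T\le x)-\mathbb P(L\le x)\;\le\;\sum_k\mathbb P(x\le L\le x+3U_k^-).$$

Since $U_k$ is centred, $\mathbb EU_k^+=\mathbb EU_k^-=\frac12\mathbb E|U_k|$. Conditioning as in Section 2.2, and applying (2) to $L$, we find

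$$D_n\;\le\;16.8\,\beta+\tfrac32\sum_k\mathbb E|U_k|.\tag{6}$$

Let $\mathcal F_k$ be the $\sigma$-field generated by $(X_j)_{j\notin A_k}$. By (1) and the rule for assigning pairs,

$$U_1=\mathbb E(U\mid\mathcal F_1),\qquad U_2=\mathbb E(U-U_1\mid\mathcal F_2),\qquad U_3=U-U_1-U_2.$$

Conditional expectation does not increase the first absolute moment, so $\mathbb E|U_1|$, $\mathbb E|U_2|$ and $\mathbb E|U_3|$ are at most $\mathbb E|U|$, $2\,\mathbb E|U|$ and $4\,\mathbb E|U|$ respectively. The last term of (6) is therefore at most $10.5\,\mathbb E|U|$. $\square$
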